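\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\newcommand{\gm}{\operatorname{gm}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\fold}[1]{\langle #1\rangle}

\title{A halving law for the collective state retrieval of Pauli channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several systems cross independent copies of a channel, the Bayes rule and the Petz map with a product prior reverse them one at a time. We ask how much the determinant-maximising retrieval of Surace and Scandi gains by treating them together. We take the maximally mixed prior, and define the cost of a retrieval as the logarithmic loss of volume that it adds to that of the channel, per copy and per dimension. For every invertible Pauli channel on any number of qubits, and more generally for invertible classical or quantum additive noise with real spectrum, we prove that the cost for any number of copies is at least half the single-copy cost, minus $\frac14\log2$. The factor one half is sharp, and two copies with shared randomness suffice to approach it. Among invertible Pauli channels in dimension $d$, the worst-case cost falls from $(1-d^{-2})\log(d^2-1)$ for one copy to exactly $\log d$ in the limit of many copies. We also find closed formulas for the many-copy cost of the approximate universal NOT in every dimension, and for the $N$-copy cost of every invertible unital qubit channel.
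\end{abstract}

\section{Introduction}

An irreversible evolution has no physical inverse, so a reverse for it has to be chosen, usually with the help of a prior. The standard choices are the Bayes rule and its quantum counterpart, the Petz map~\cite{petz}. Both treat independent systems independently: for a product prior, the reverse of a product of channels is the product of the reverses. This property is one of the axioms for retrodiction of Parzygnat and Buscemi~\cite{PB}. Together with involutivity, sequential composition and the inversion of unitaries, it is now known to characterise the Petz map~\cite{SLB}.

Surace and Scandi~\cite{SS} took a different route. They associate with a channel $\Phi$ a convex set of \emph{state retrieval maps} $\tilde\Phi$, which contains the Petz map. They call optimal the one for which the image of $\tilde\Phi\Phi$ has the largest volume, that is, the one maximising $\det\tilde\Phi\Phi$. It was shown in~\cite{PB} that this prescription does not respect sequential composition.

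Parallel composition suggests a quantitative question: \emph{how much volume can be saved by retrieving many copies of a channel jointly?} Product retrievals are always available, so a joint treatment cannot do worse, but we know of no earlier result on the size of the gain. Many copies have been used to adapt the prior of a Petz map~\cite{LAHP}, and to approximate the universal NOT or the transposition~\cite{BHW,BGSQ}. In those tasks the resource is a supply of identical states. Here the input of the $N$ channels is arbitrary, and all of it has to be retrieved.

We study the question for the maximally mixed prior and for invertible additive noise, a class that consists of classical random shifts and quantum Weyl channels. Let $q$ be the dimension of the linear space on which the channel acts, and let $r_N$ be the cost per copy of the optimal retrieval of $N$ copies, defined in Eq.~\eqref{eq:cost}. Our main result, Theorem~\ref{thm:half}, states that when the spectrum is real, as it is for all Pauli channels,
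\begin{equation}
\tfrac12 r_1-\tfrac14\log2\;\le\; r_N\;\le\; r_1\qquad\text{for every }N .
\end{equation}
It also shows that two copies decide whether there is any gain at all. The factor $\frac12$ cannot be raised, since $r_2/r_1\to\frac12$ and $r_1\to\infty$ for the approximate universal NOT in growing dimension.

We then show that $r_\infty=\lim_N r_N$ is at most $\frac12\log q$, whether or not the spectrum is real (Theorem~\ref{thm:pair}). Finally, we solve two families exactly: invertible unital qubit channels for every $N$ (Theorem~\ref{thm:qubit}), and the approximate universal NOT for $N\to\infty$ in every dimension (Theorem~\ref{thm:not}).

\subsection{Rationale}

A Pauli channel multiplies the expectation value of each Pauli operator by a real number. The principles of~\cite{SS} forbid reflections in $\tilde\Phi\Phi$, so a retrieval has to correct all the negative signs. The map that does only this is usually unphysical. It is a combination of Pauli conjugations with some negative coefficients, and noise must be added until these disappear. This noise is the origin of the cost.

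Suppose that the coefficients are proportional to $1$ and $-L$, with $L$ large. On two copies they become $1$, $-L$ and $L^2$. The negative values have not grown, so two copies need about as much noise as one. The naive argument stops here, because $-L^3$ appears at the next step, but a better use of many copies could conceivably save much more.

Two opposing bounds exclude this. We attach to each channel a number $L$, the size of the most negative coefficient of the inverse of its optimal retrieval. A small $L$ limits the gain. A large $L$ forces every retrieval to be noisy, on any number of copies. When the two bounds are multiplied, $L$ cancels.

Both bounds use one fact: a retrieval defines a polynomial with non-negative coefficients in two different orthogonal bases. This kind of double positivity is familiar from Delsarte's linear programming method~\cite{delsarte} and from quantum shadow enumerators~\cite{rains}. Our use of the two associated reflections is reminiscent of Gleason's treatment of weight enumerators~\cite{gleason}, with inequalities in place of invariance.

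\section{Characterisation of collective retrieval}

\subsection{Requirements and cost}

A channel is a stochastic matrix on $q\ge2$ letters, or a completely positive and trace preserving map on $d\times d$ matrices, in which case $q=d^2$. We call it invertible if it is invertible as a linear map. According to~\cite{SS}, $\tilde\Phi$ is a state retrieval for $\Phi$ and the prior $\pi$ if:
\begin{enumerate}
\item $\tilde\Phi$ is a channel;
\item $\tilde\Phi=\Phi^{-1}$ whenever $\Phi^{-1}$ is a channel;
\item $\tilde\Phi\Phi(\pi)=\pi$;
\item $\tilde\Phi\Phi$ satisfies detailed balance with respect to $\pi$;
\item the eigenvalues of $\tilde\Phi\Phi$ are non-negative.
\end{enumerate}
Throughout the paper, $\Phi$ is unital and invertible, and the prior is maximally mixed. Principles 3--5 then say that $\tilde\Phi$ is unital and that $\tilde\Phi\Phi$ is positive semidefinite for the Euclidean or Hilbert--Schmidt inner product. Principle 2 does not affect the maximal determinant, since no channel has a determinant of modulus greater than one, so we ignore it.

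The volume left after evolving and retrieving $N$ copies is $|\det\tilde\Phi|\,|\det\Phi^{\otimes N}|$, and only the first factor is under our control. We therefore define the \emph{cost}
\begin{equation}\label{eq:cost}
r_N(\Phi):=-\frac{1}{Nq^N}\,\log\max_{\tilde\Phi}|\det\tilde\Phi| ,
\end{equation}
where $\tilde\Phi$ ranges over all state retrievals of $\Phi^{\otimes N}$, and logarithms are natural. The normalisation gives $\tilde\Phi^{\otimes N}$ the same cost as $\tilde\Phi$. Tensor products of retrievals are retrievals, so $Nr_N$ is subadditive. Hence
\begin{equation}
0\le r_\infty:=\lim_{N\to\infty}r_N\le r_N\le r_1 .
\end{equation}

If $U$ and $V$ are unitary channels or permutations, then $\tilde\Phi\mapsto V^{-1}\tilde\Phi U^{-1}$ is a bijection from the retrievals of $\Phi$ to those of $U\Phi V$. The same holds on $N$ copies, so $r_N(U\Phi V)=r_N(\Phi)$. Our results on Pauli channels thus apply to any unitary gate followed by Pauli noise.

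\subsection{Parametrisation for additive noise}

Let $\Gamma$ be an abelian group of order $q$. In the classical case $\Gamma$ is the alphabet and $\tau_x$ is the shift by $x\in\Gamma$. In the quantum case $\Gamma$ labels the Weyl operators of one or several qudits, and $\tau_x$ is the conjugation by the operator labelled $x$. In both cases there is an orthonormal basis $\{e_k\}_{k\in\Gamma}$, made of Fourier modes or of normalised Weyl operators, such that $\tau_xe_k=\chi_k(x)e_k$. The $\chi_k$ are the $q$ characters of $\Gamma$, labelled so that $\chi_k\chi_l=\chi_{k+l}$.

By \emph{additive noise} we mean a channel
\begin{equation}
\Phi=\sum_{x\in\Gamma}\varphi(x)\,\tau_x ,
\end{equation}
where $\varphi$ is a probability distribution. Its eigenvalues are $\hat\varphi(k):=\sum_x\varphi(x)\chi_k(x)$. We denote their phases by $s_k:=\hat\varphi(k)/|\hat\varphi(k)|$, so that $s_0=1$ and $s_{-k}=\bar s_k$. The Pauli channels on $m$ qubits correspond to $\Gamma=\mathbb Z_2^{2m}$, and their spectrum is always real.

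For $\bx,\bk\in\Gamma^N$ we write $\chi_\bk(\bx)=\prod_i\chi_{k_i}(x_i)$ and $s_\bk=\prod_is_{k_i}$. A probability distribution $\mu$ on $\Gamma^N$ is \emph{admissible} if
\begin{equation}
s_\bk\,\hat\mu(\bk)\ge0\qquad\text{for all }\bk\in\Gamma^N .
\end{equation}
Products, mixtures and marginals of admissible distributions are admissible. The symbol $\gm$ denotes the geometric mean of a finite family of non-negative numbers.

\begin{observation}\label{obs:twirl}
For invertible additive noise, $e^{-Nr_N}$ is the maximum of $\gm|\hat\mu|$ over the admissible distributions on $\Gamma^N$.
\end{observation}

\begin{proof}
If $\mu$ is admissible, then $\sum_\bx\mu(\bx)\tau_\bx$ is a retrieval, and the modulus of its determinant is $\prod_\bk|\hat\mu(\bk)|$.

Conversely, let $\tilde\Phi$ be any retrieval, and set $\tilde\Phi':=q^{-N}\sum_\bx\tau_\bx^{-1}\tilde\Phi\,\tau_\bx$. This channel is additive noise, with some distribution $\mu$. Classically, it is a shift-invariant stochastic matrix. In the quantum case, expand the Kraus operators of $\tilde\Phi$ in the Weyl basis and note that the average removes the cross terms. Since $\Phi^{\otimes N}$ commutes with every $\tau_\bx$, the map $\tilde\Phi'\Phi^{\otimes N}$ is the diagonal part, in the basis $\{e_\bk\}$, of the positive semidefinite map $\tilde\Phi\Phi^{\otimes N}$. Thus $\mu$ is admissible, and by Hadamard's inequality the determinant has not decreased.
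\end{proof}

The cost therefore depends only on the phases $s_k$. Moreover, the optimal retrieval needs no interaction between the copies: local operations and shared randomness are enough.

\subsection{Test functions}

Every function $f:\Gamma^N\to\mathbb C$ has a unique expansion
\begin{equation}
f=\sum_\bk w_\bk\,s_\bk\,\chi_\bk ,
\end{equation}
and we call the $w_\bk$ its \emph{weights}. By the orthogonality of characters, $s_\bk\hat f(\bk)=q^Nw_{-\bk}$. We say that $f$ is \emph{doubly positive} if both its values and its weights are non-negative. Normalising a non-zero doubly positive function gives an admissible distribution, with
\begin{equation}\label{eq:primal}
|\hat\mu(\bk)|=w_{-\bk}/w_{\mathbf 0}.
\end{equation}
This is how we construct retrievals.

To bound all retrievals at once, we associate with an admissible $\mu$ on $\Gamma^N$ a homogeneous polynomial in a test function $y:\Gamma\to\mathbb C$ with weights $w_k$:
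\begin{equation}\label{eq:G}
G_\mu(y):=\sum_\bx\mu(\bx)\prod_{i=1}^Ny(x_i)=\sum_\bk|\hat\mu(\bk)|\prod_{i=1}^Nw_{k_i}.
\end{equation}
We have $G_\mu(1)=1$. Both expressions have non-negative coefficients, which gives two monotonicity properties:
\begin{itemize}
\item[(A)] if $|y(x)|\le y'(x)$ for all $x$, then $|G_\mu(y)|\le G_\mu(y')$;
\item[(B)] if the weights of $y$ and $y'$ satisfy $|w_k|\le w_k'$ for all $k$, then $|G_\mu(y)|\le G_\mu(y')$.
\end{itemize}
If $y$ has positive weights, the inequality of arithmetic and geometric means gives $G_\mu(y)\ge(q\gm w)^N\gm|\hat\mu|$. By Observation~\ref{obs:twirl},
\begin{equation}\label{eq:dual}
e^{-r_N}\le\frac{\max_\mu G_\mu(y)^{1/N}}{q\gm w}.
\end{equation}

\subsection{Retrieval of a single copy}

The distribution
\begin{equation}\label{eq:nu0}
\nu_0:=\frac1q\Big(1+\frac1{q-1}\sum_{k\ne0}s_k\chi_k\Big)
\end{equation}
is always doubly positive, and $|\hat\nu_0(k)|=1/(q-1)$ for $k\neq0$. Therefore
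\begin{equation}\label{eq:worst1}
r_1\le\Big(1-\frac1q\Big)\log(q-1).
\end{equation}

Now assume that the spectrum is real, so that $s_k=\pm1$. Let $\nu_O$ be the optimal admissible distribution on $\Gamma$, which is unique by strict concavity of the logarithm. Its Fourier coefficients are real, non-zero and even in $k$. The convolution inverse of $\nu_O$ is the real function
\begin{equation}\label{eq:yO}
y_O:=\frac1q\sum_k\frac{\chi_k}{\hat\nu_O(k)},\qquad\text{with weights}\quad W_k=\frac1{q\,|\hat\nu_O(k)|},\qquad q\gm W=e^{r_1}.
\end{equation}
It satisfies a first-order condition of the kind known from optimal design~\cite{KW}.

\begin{observation}\label{obs:kkt}
If the spectrum is real, then $y_O(x)\le1$ for all $x$.
\end{observation}

\begin{proof}
The distribution $\nu_t=(1-t)\nu_O+t(\delta_x+\delta_{-x})/2$ has real Fourier coefficients. For small $t\ge0$ their signs are those of $\hat\nu_O$, so $\nu_t$ is admissible. The derivative of $\log\gm|\hat\nu_t|$ at $t=0$ equals $y_O(x)-1$, and by optimality it cannot be positive.
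\end{proof}

The function $y_O$ can, however, be very negative. We set
\begin{equation}\label{eq:L}
L_O:=-\min_xy_O(x).
\end{equation}

\section{Limits of collective retrieval}

\subsection{Folding}\label{sec:fold}

Fix $L\ge1$, and let $z$ be a real function on $\Gamma$ with non-negative weights and $-L\le z\le1$. Property (A) alone gives $G_\mu(z)\le L^N$. Alternating (A) and (B) gives roughly the square root of this bound. Define
\begin{equation}\label{eq:ypsi}
\alpha:=\arctan\frac1{\sqrt L},\qquad y_\psi:=\cos\psi+\frac{\sin\psi}{\sqrt L}\,z ,
\end{equation}
and let $\fold\psi\in[0,\alpha]$ be the distance from $\psi$ to the set $2\alpha\mathbb Z$.

\begin{observation}\label{obs:fold}
For $\psi\in[0,\pi/2]$ and every admissible $\mu$ on $\Gamma^N$,
\begin{equation}\label{eq:fold}
G_\mu(y_\psi)\le\left(\frac{\cos(\alpha-\fold\psi)}{\cos\alpha}\right)^{N}.
\end{equation}
In particular, $G_\mu(z)\le(L+1)^{N/2}$.
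\end{observation}

\begin{proof}
Write $y_\psi(x)=f_\psi(z(x))$, where $f_\psi$ is the affine function with
\begin{equation}
f_\psi(1)=\frac{\cos(\alpha-\psi)}{\cos\alpha},\qquad f_\psi(-L)=\frac{\sin(\alpha-\psi)}{\sin\alpha}.
\end{equation}
Two reflections of the angle are available.
\begin{itemize}
\item[(a)] If $\alpha<\psi\le\pi/2$, then $f_{2\alpha-\psi}$ agrees with the convex function $|f_\psi|$ at both ends of $[-L,1]$. Hence $|y_\psi|\le y_{2\alpha-\psi}$ pointwise.
\item[(b)] If $-\pi/2\le\psi<0$, then the weights of $y_\psi$ are bounded in modulus by those of $y_{-\psi}$, because both $1$ and $z$ have non-negative weights.
\end{itemize}
Starting from $\psi_0=\psi$, apply whichever reflection is available until the angle lies in $[0,\alpha]$. This produces the \emph{folding chain}
\begin{equation}\label{eq:chain}
\psi_0=\psi,\quad\psi_1=2\alpha-\psi,\quad\psi_2=\psi-2\alpha,\quad\psi_3=4\alpha-\psi,\quad\dots,\quad\psi_n .
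\end{equation}
The steps that leave an even index are of type (a), and the others are of type (b). The chain is finite and stays in $[-\pi/2,\pi/2]$. Both reflections preserve $\fold{\cdot}$, so $\psi_n=\fold\psi$.

By (A) and (B), $|G_\mu(y_{\psi_i})|$ does not decrease along the chain. At the last step $0\le y_{\psi_n}\le f_{\psi_n}(1)$, and (A) gives Eq.~\eqref{eq:fold}. The final claim follows from $z=\sqrt L\,y_{\pi/2}$ and $\cos\alpha=\sqrt{L/(L+1)}$.
\end{proof}

\subsection{Purity of the retrieval}

The second bound involves the least noisy retrieval of one copy. Let
\begin{equation}
h:=\max\{\|\nu\|_2:\ \nu\text{ admissible on }\Gamma\},\qquad\|y\|_2^2:=\sum_x|y(x)|^2=q\sum_k|w_k|^2 .
\end{equation}

\begin{observation}\label{obs:purity}
For invertible additive noise, $e^{-r_N}\le h$ for every $N$.
\end{observation}

\begin{proof}
We show that $|G_\mu(y)|\le h^N$ whenever $\|y\|_2=1$. The claim then follows from Eq.~\eqref{eq:dual}, applied to the function whose weights all equal $1/q$.

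First, the maximum of $|G_\mu|$ on the unit sphere is attained at a doubly positive function. Among the maximisers, which form a compact set, choose one with the largest value of $|\sum_xy(x)|=q|w_0|$. Replacing its weights by their moduli preserves the norm and $|w_0|$, and by (B) it gives another maximiser. We may therefore assume that the weights are non-negative. By (A), $|y|$ is also a maximiser, so our choice implies $\sum_x|y(x)|\le qw_0=\sum_xy(x)$. This forces $y\ge0$.

Second, we prove by induction on $N$ that $G_\mu(y)\le h^N$ for all admissible $\mu$ and all doubly positive $y$ of unit norm. The case $N=0$ is trivial. For $N\ge1$ consider
\begin{equation}
g(x):=\sum_{x_1,\dots,x_{N-1}}\mu(x_1,\dots,x_{N-1},x)\prod_{i<N}y(x_i).
\end{equation}
This function is non-negative, and
\begin{equation}
s_k\,\hat g(k)=\sum_{k_1,\dots,k_{N-1}}|\hat\mu(k_1,\dots,k_{N-1},k)|\prod_{i<N}w_{k_i}\ge0 .
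\end{equation}
Its total mass is $G_{\mu'}(y)$, where $\mu'$ is the marginal of $\mu$ on the first $N-1$ copies. Thus $g=G_{\mu'}(y)\,\nu$ for some admissible $\nu$ on $\Gamma$. By the Cauchy--Schwarz inequality, $G_\mu(y)=\sum_xg(x)y(x)\le h\,G_{\mu'}(y)$.
\end{proof}

The second step is an instance of the known tendency of entrywise positivity to make norms multiplicative~\cite{KNR}. The first step shows that no generality is lost by assuming such positivity. It remains to relate $h$ to $L_O$.

\begin{observation}\label{obs:spread}
If the spectrum is real, then $(L_O+1)\,h^2\le2$.
\end{observation}

\begin{proof}
Let $\nu$ be admissible on $\Gamma$, and let $a\in\Gamma$. Translating $y_O$ multiplies its weights by phases, so
\begin{equation}
\Big|\sum_x\nu(x)\,y_O(x+a)\Big|\le\sum_kW_k\,|\hat\nu(k)|=\sum_x\nu(x)\,y_O(x)\le1 .
\end{equation}
Hence $\sum_x\nu(x)\,(1-y_O(x+a))\le2$. By Observation~\ref{obs:kkt}, every term of this sum is non-negative. Given $x$, choose $a$ so that $y_O(x+a)=-L_O$. Then $(L_O+1)\,\nu(x)\le2$. The claim follows from $\|\nu\|_2^2\le\max_x\nu(x)$.
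\end{proof}

\subsection{The halving law}

We can now combine the two bounds.

\begin{theorem}\label{thm:half}
Let $\Phi$ be invertible additive noise with real spectrum, for instance an invertible Pauli channel on any number of qubits, and let the prior be maximally mixed. Then, for every $N$,
\begin{equation}
\tfrac12r_1-\tfrac14\log2\le r_N\le r_1 .
\end{equation}
Moreover, if $L_O\le1$ then $r_N=r_1$ for all $N$, while if $L_O>1$ then already $r_2<r_1$.
\end{theorem}

\begin{proof}
Suppose that $L_O\le1$. Then $|y_O|\le1$ by Observation~\ref{obs:kkt}, so $G_\mu(y_O)\le1$. Equations~\eqref{eq:dual} and~\eqref{eq:yO} give $r_N\ge r_1$, and all the claims follow.

Suppose that $L_O>1$. Observation~\ref{obs:fold} applies with $z=y_O$ and $L=L_O$, and Eqs.~\eqref{eq:dual} and~\eqref{eq:yO} give
\begin{equation}
e^{-r_N}\le e^{-r_1}\sqrt{L_O+1}.
\end{equation}
Observations~\ref{obs:purity} and~\ref{obs:spread} give
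\begin{equation}
e^{-r_N}\le\sqrt{\frac2{L_O+1}} .
\end{equation}
The product of these inequalities is $e^{-2r_N}\le\sqrt2\,e^{-r_1}$, which is the stated bound.

Finally, if we had $r_2=r_1$, then $\nu_O\otimes\nu_O$ would be optimal for $\Phi\otimes\Phi$. Observation~\ref{obs:kkt}, applied to this channel, would give $y_O(x)y_O(x')\le1$ for all $x,x'$. This contradicts $L_O^2>1$.
\end{proof}

\section{Retrieval by random pairing}

Two copies admit a non-trivial retrieval that is the same for all additive noise on $\Gamma$: draw $x$ uniformly and apply $\tau_x$ to both. The Fourier transform of this distribution equals $1$ when $k_1+k_2=0$ and vanishes otherwise. It is admissible because $s_ks_{-k}=1$. Its determinant is zero, but this defect can be removed by choosing the pairs at random among many copies. Consider the following protocol.
\begin{enumerate}
\item Draw $\ell$ uniformly among the integers in $[0,N]$ with the same parity as $N$.
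\item Choose $\ell$ copies uniformly at random, and retrieve each of them independently with the distribution $\nu_0$ of Eq.~\eqref{eq:nu0}.
\item Split the other copies into pairs uniformly at random. For each pair, draw an independent uniform $x$ and apply $\tau_x$ to both members.
\end{enumerate}
The resulting distribution is a mixture of products of admissible distributions, so it is admissible. A typical frequency $\bk$ contains each $k$ about as often as $-k$, and a random pairing matches opposite entries with probability about $q^{-N/2}$. Appendix~\ref{app:pair} carries out this count and proves the following.

\begin{theorem}\label{thm:pair}
For all invertible additive noise, with real or complex spectrum, and for the maximally mixed prior,
\begin{equation}
r_\infty\le\tfrac12\log q .
\end{equation}
\end{theorem}

For Pauli channels the proof uses only values $\ell\le q$. If the first step is restricted accordingly, all but at most $q$ of the copies are treated without any knowledge of the channel.

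\section{Collective retrieval: case studies}

\subsection{The universal NOT on one and two copies}

The depolarising channel $\Delta_\eta$ is the additive noise with $\varphi=(1-\eta)\delta_0+\eta/q$, where $0\le\eta\le q/(q-1)$. Its non-trivial eigenvalues all equal $1-\eta$. When they are positive, the optimal retrieval is the identity~\cite{SS}. For $\eta>1$ that argument does not apply, because the identity violates principle 5. In this range $\Delta_\eta$ is a noisy version of the state inverter~\cite{BHW,RBCHM}, and we call it the \emph{approximate universal NOT}, in the classical case as well. It is a Pauli channel when $d$ is a power of two.

Here $s_k=-1$ for all $k\ne0$. The function
\begin{equation}\label{eq:z}
z:=\sum_{k\ne0}s_k\chi_k=1-q\,\delta_0
\end{equation}
has weights $w_0=0$ and $w_k=1$ for $k\ne0$, and takes the values $1$ and $-(q-1)$. Every admissible $\nu$ satisfies $\sum_{k\neq0}|\hat\nu(k)|=\sum_x\nu(x)z(x)\le1$. By the inequality of the means, Eq.~\eqref{eq:worst1} is then an equality:
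\begin{equation}\label{eq:not1}
r_1=\Big(1-\frac1q\Big)\log(q-1).
\end{equation}

On two copies, $q-1+z\otimes z$ is doubly positive. By Eq.~\eqref{eq:primal}, the corresponding distribution has $|\hat\mu(k_1,k_2)|=1/(q-1)$ when $k_1$ and $k_2$ are both non-zero. The product $\nu_0\otimes\nu_0$ reaches the same value when exactly one of them is non-zero. The equal mixture of the two distributions gives
\begin{equation}
r_2\le\tfrac12\log\big(2(q-1)\big).
\end{equation}
Together with Theorem~\ref{thm:half}, this shows that $r_2/r_1\to\frac12$ as $q\to\infty$, while $r_1\to\infty$. The factor $\frac12$ in Theorem~\ref{thm:half} is therefore optimal, whatever additive constant is allowed.

\subsection{Unital qubit channels}

For qubits the problem can be solved at every $N$.

\begin{theorem}\label{thm:qubit}
Let $\Phi$ be an invertible unital qubit channel, with the maximally mixed prior. If $\det\Phi>0$, then $r_N=0$ for all $N$. If $\det\Phi<0$, then
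\begin{equation}
r_N=\frac{1-4^{-N}}{N}\log(2^N+1),
\end{equation}
so that $r_1=\frac34\log3$ and $r_\infty=\log2$.
\end{theorem}

\begin{proof}
We use the usual normal form~\cite{RSW}. By the singular value decomposition, the action of $\Phi$ on Bloch vectors is $R_1DR_2$, where $R_1,R_2\in SO(3)$ and $D$ is diagonal with three entries of the same sign as $\det\Phi$. Rotations are unitary channels, so $\Phi$ has the same costs as the Pauli channel $D$. If $D>0$, the identity is a retrieval.

If $D<0$, the signs are those of the universal NOT with $q=4$. The function $y=1+z$ has all weights equal to one and takes the values $\pm2$. Hence $\sum_\bk|\hat\mu(\bk)|=G_\mu(y)\le2^N$. The arithmetic mean of $|\hat\mu(\bk)|$ over $\bk\ne\mathbf 0$, and so also the geometric mean, is at most $(2^N-1)/(4^N-1)=1/(2^N+1)$. By Eq.~\eqref{eq:primal}, the doubly positive function $2^N+y^{\otimes N}$ attains this value at every $\bk\ne\mathbf 0$.
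\end{proof}

Up to local unitaries, the optimal retrieval in the second case is $\rho\mapsto(\mathbb I\operatorname{Tr}\rho+\rho^T)/(2^N+1)$. This is the known optimal approximation of the transposition~\cite{BDPS}, applied to the whole register.

We can now identify the hardest invertible Pauli channels on $m$ qubits, where $d=2^m$:
\begin{equation}
\max_\Phi r_1(\Phi)=(1-d^{-2})\log(d^2-1),\qquad\max_\Phi r_\infty(\Phi)=\log d .
\end{equation}
The first equality follows from Eqs.~\eqref{eq:worst1} and~\eqref{eq:not1}. For the second, Theorem~\ref{thm:pair} gives the upper bound. It is attained by the $m$-th tensor power of a qubit Pauli channel with negative determinant, since $r_\infty(\Phi^{\otimes m})=m\,r_\infty(\Phi)$.

\subsection{The universal NOT on many copies}

In Section~\ref{sec:fold} the folding chain served to bound retrievals. For the universal NOT the same chain also builds them. Take $z$ as in Eq.~\eqref{eq:z} and $L=q-1$, so that $\sin\alpha=1/\sqrt q$. For $0<\psi<\pi/2$ the function $y_\psi$ has weight $\cos\psi$ at $k=0$ and weight $\sin\psi\tan\alpha$ elsewhere. The geometric mean of these weights is $T(\psi)/\sqrt q$, where
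\begin{equation}\label{eq:T}
T(\psi):=\Big(\frac{\cos\psi}{\sin\alpha}\Big)^{1/q}\Big(\frac{\sin\psi}{\cos\alpha}\Big)^{1-1/q}.
\end{equation}

\begin{observation}\label{obs:sandwich}
For the approximate universal NOT and every $\psi\in(0,\pi/2)$,
\begin{equation}\label{eq:sandwich}
\frac{T(\psi)}{\cos\fold\psi}\;\le\;\sqrt q\,e^{-r_\infty}\;\le\;\frac{\cos(\alpha-\fold\psi)}{T(\psi)\cos\alpha}.
\end{equation}
\end{observation}

\begin{proof}
The upper bound follows from Eqs.~\eqref{eq:dual} and~\eqref{eq:fold}. For the lower bound, sum over the chain~\eqref{eq:chain}:
\begin{equation}\label{eq:F}
F:=\sum_{i=0}^ny_{\psi_i}^{\otimes N}.
\end{equation}
The last term is doubly positive, since $\psi_n\in[0,\alpha]$.

Group the indices as $(0,1),(2,3),\dots$, possibly leaving $n$ alone. By reflection (a), each pair of terms has a pointwise non-negative sum, so $F\ge0$. Now set aside the index $0$ and group the others as $(1,2),(3,4),\dots$, again possibly leaving $n$ alone. By reflection (b), each pair has non-negative weights. The weights of $F$ are therefore at least those of $y_\psi^{\otimes N}$, whose geometric mean is $(T(\psi)/\sqrt q)^N$.

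Since $\fold\psi\le|\psi_i|\le\pi/2$, the weight of $F$ at $\bk=\mathbf 0$ is $\sum_i\cos^N\psi_i\le(n+1)\cos^N\fold\psi$. Equation~\eqref{eq:primal} gives
\begin{equation}
e^{-Nr_N}\ge\frac1{n+1}\left(\frac{T(\psi)}{\sqrt q\,\cos\fold\psi}\right)^N .
\end{equation}
As $n$ does not depend on $N$, the claim follows.
\end{proof}

At $\psi=\pi/2-\alpha$ we have $T=1$, which already gives $\frac12\log(q-1)\le r_\infty\le\frac12\log q$. Appendix~\ref{app:match} shows that the two sides of Eq.~\eqref{eq:sandwich} coincide when each is evaluated at a suitable angle. This proves the following formula.

\begin{theorem}\label{thm:not}
Consider the approximate universal NOT on $q$ letters, or on a qudit with $q=d^2$, with the maximally mixed prior. Let $\alpha=\arcsin(1/\sqrt q)$, let $T$ be as in Eq.~\eqref{eq:T}, and let $j$ be an integer nearest to
\begin{equation}
\frac{\arccos(-\cos\alpha\cos2\alpha)}{2\alpha}.
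\end{equation}
Then
\begin{equation}
r_\infty=\begin{cases}\frac12\log q+\log T(j\alpha)&\text{if $j$ is even,}\\[3pt]\frac12\log(q-1)-\log T(j\alpha)&\text{if $j$ is odd.}\end{cases}
\end{equation}
\end{theorem}

Table~\ref{tab:not} lists some values. A classical trit gains nothing from a joint treatment, and the qubit value agrees with Theorem~\ref{thm:qubit}. For two qubits the ratio is already close to one half.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
system & $q$ & $j$ & $r_1$ & $r_\infty$ & $r_\infty/r_1$\\
\hline
classical trit & 3 & 1 or 2 & 0.462 & 0.462 & 1\\
qubit & 4 & 2 & 0.824 & 0.693 & 0.84\\
qutrit & 9 & 4 & 1.848 & 1.080 & 0.58\\
two qubits & 16 & 5 & 2.539 & 1.357 & 0.53\\
\hline
\end{tabular}
\caption{Single-copy and many-copy cost of retrieving the approximate universal NOT, from Eq.~\eqref{eq:not1} and Theorem~\ref{thm:not}.}
\label{tab:not}
\end{table}

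\section{Conclusions}

We asked how much the optimal state retrieval gains by treating independent systems together. For invertible additive noise with real spectrum and the maximally mixed prior, the largest gain is a factor of two in the cost, up to an additive constant that does not depend on the dimension. Two copies are enough to detect a gain, and to approach this extreme factor. The gain comes entirely from correlating the noise that the retrieval adds to different copies.

Some questions remain open. We do not know whether the constant $\frac14\log2$ can be removed. The universal NOT shows only that $r_\infty-\frac12r_1$ can tend to zero while $r_1$ diverges. For additive noise with complex spectrum, Observation~\ref{obs:purity} and Theorem~\ref{thm:pair} still hold, but our proof of the halving law does not: detailed balance then imposes equality constraints, and the perturbation used in Observation~\ref{obs:kkt} is no longer admissible. Finally, the cost can be defined for any invertible channel and any full-rank product prior. Our proofs rely on translation symmetry, and it would be interesting to know whether the ratio $r_1/r_\infty$ can become arbitrarily large without it.

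\appendix

\section{Cost of the pairing protocol}\label{app:pair}

We prove Theorem~\ref{thm:pair}. Let $\mu$ be the distribution of the protocol. Every outcome of the random choices contributes a non-negative amount to $s_\bk\hat\mu(\bk)$, so a lower bound is obtained by keeping only some outcomes.

Fix $\bk$, and let $n_a$ be the number of its entries equal to $a\in\Gamma$. Define
\begin{equation}
m_a:=\begin{cases}\min(n_a,n_{-a})&\text{if }a\ne-a,\\ 2\lfloor n_a/2\rfloor&\text{if }a=-a,\end{cases}\qquad M:=\sum_am_a,\qquad\ell:=N-M .
\end{equation}
The number $M$ is even. Fix a set of $\ell$ copies whose removal leaves exactly $m_a$ entries equal to $a$, for each $a$. The first two steps of the protocol select this set with probability at least $(N+1)^{-1}\binom N\ell^{-1}\ge(N+1)^{-\ell-1}$. Its copies contribute a factor of at least $q^{-\ell}$ to $s_\bk\hat\mu(\bk)$.

The other copies contribute the probability $P$ that every pair joins two opposite entries:
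\begin{equation}
P=\frac{1}{(M-1)!!}\prod_{\{a,-a\}:\,a\ne-a}m_a!\ \prod_{a=-a}(m_a-1)!! ,
\end{equation}
with the convention $(-1)!!=1$. For even $n$ we have $((n-1)!!)^2=n!\,2^{-n}\binom n{n/2}$, which lies between $n!/(n+1)$ and $n!$. A multinomial coefficient with $q$ parts summing to $M$ is at most $q^M$. Therefore
\begin{equation}
P^2\ge(N+1)^{-q}\,\frac{\prod_am_a!}{M!}\ge(N+1)^{-q}\,q^{-N}.
\end{equation}
Collecting the three factors,
\begin{equation}\label{eq:pairbound}
-\log|\hat\mu(\bk)|\le\frac N2\log q+\Big(\ell+1+\frac q2\Big)\log(N+1)+\ell\log q .
\end{equation}

It remains to average over a uniform $\bk$. We have $\ell\le q+\sum_a|n_a-n_{-a}|$. Each difference $n_a-n_{-a}$ is a sum of $N$ independent centred variables bounded by one, so its mean modulus is at most $\sqrt N$. The mean of $\ell$ is thus at most $q(1+\sqrt N)$. Averaging Eq.~\eqref{eq:pairbound} and using Observation~\ref{obs:twirl} gives, for fixed $q$,
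\begin{equation}
r_N\le\tfrac12\log q+O\big(N^{-1/2}\log N\big),
\end{equation}
which proves the theorem.

\section{Matching the bounds for the universal NOT}\label{app:match}

We prove Theorem~\ref{thm:not}. For $\psi\in(0,\pi/2)$, define $\psi'\in(0,\pi/2)$ by $\tan\psi\tan\psi'=q-1$. The map $\psi\mapsto\psi'$ is a continuous decreasing involution. From $\cos(\psi-\psi')=q\cos\psi\cos\psi'$ and $\sin^2\alpha=1/q$ we obtain
\begin{equation}
\cos\psi\cos\psi'=\sin^2\!\alpha\,\cos(\psi-\psi'),\qquad\sin\psi\sin\psi'=\cos^2\!\alpha\,\cos(\psi-\psi').
\end{equation}
These relations imply
\begin{equation}\label{eq:TT}
T(\psi)\,T(\psi')=\cos(\psi-\psi'),\qquad\cos(\psi+\psi')=-\cos2\alpha\,\cos(\psi-\psi').
\end{equation}

The difference $\psi-\psi'$ increases continuously from $-\pi/2$ to $\pi/2$. Hence $I:=\{\psi:|\psi-\psi'|\le\alpha\}$ is a closed interval contained in $(0,\pi/2)$. The involution exchanges its endpoints, so its length is exactly $\alpha$. By Eq.~\eqref{eq:TT}, the sum of the endpoints is $\arccos(-\cos\alpha\cos2\alpha)$. The definition of $j$ therefore says that $\theta:=j\alpha$ belongs to $I$. Put $\delta:=|\theta-\theta'|\le\alpha$, so that $T(\theta)T(\theta')=\cos\delta$.

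If $j$ is even, then $\fold\theta=0$ and $\fold{\theta'}=\delta$. We evaluate the lower bound of Eq.~\eqref{eq:sandwich} at $\theta'$ and the upper bound at $\theta$:
\begin{equation}
\frac1{T(\theta)}=\frac{T(\theta')}{\cos\delta}\le\sqrt q\,e^{-r_\infty}\le\frac1{T(\theta)} .
\end{equation}

If $j$ is odd, then $\fold\theta=\alpha$ and $\fold{\theta'}=\alpha-\delta$. We evaluate the lower bound at $\theta$ and the upper bound at $\theta'$:
\begin{equation}
\frac{T(\theta)}{\cos\alpha}\le\sqrt q\,e^{-r_\infty}\le\frac{\cos\delta}{T(\theta')\cos\alpha}=\frac{T(\theta)}{\cos\alpha}.
\end{equation}
Since $\sqrt q\cos\alpha=\sqrt{q-1}$, these are the two cases of the theorem. The optimal cost is approached by the retrievals of Eq.~\eqref{eq:F}, with the chain started at $\theta'$ for even $j$ and at $\theta$ for odd $j$.

\end{document}
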